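# Feasible Search Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an agent who inspects $n$ ex-ante identical options in any order, pays the same cost for each inspection, and must choose an inspected option. Inspections yield independent signals whose form may differ arbitrarily across options. Her *search schedule* gives the expected number of inspections at every level of the cost. For any bounded prior, this paper characterizes the schedules that some information structure induces, by monotonicity and a majorization inequality. Each is induced by exactly one distribution of posterior means applied to all options, and menus that screen the agent's cost induce no others. Behind this is a property of Pandora's problem: any $n$ independent bounded boxes have the same value, at every common search cost, as $n$ copies of one box whose reservation value never exceeds the highest of theirs. The characterization yields optimal designs under private search costs and sharp bounds on welfare. The reduction to symmetric information can fail if inspections carry unequal weights.

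**Keywords:** Ordered search, information design, private search costs.

## 1 Introduction

Information affects how long people search, and the same information usually reaches people with different search costs. A platform shows one set of product pages to hurried and leisurely consumers. An analyst who predicts the effect of cheaper search holds those pages fixed without knowing what they reveal. Both need to know which behaviors one information structure can induce across costs.

Sato and Shirakawa (2026) settle the case of known costs in Weitzman's (1979) model. Under their assumptions, one information structure induces every feasible search behavior and holds the agent to her lowest possible payoff. That structure relies on exact indifference at the given costs. If all costs rise slightly in their symmetric model, the agent opens one box and stops.

This paper asks which relations between the search cost and the expected number of inspections can be generated by some information structure. I call such a relation a *search schedule*. Rewards are drawn independently from one bounded prior, all boxes cost the same to open, and there is no outside option. Each box emits an independent signal about its own reward. Signal structures may differ across boxes, so agents with different costs may search in different orders.

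Theorem 1 gives the answer. A schedule is feasible exactly when it is nonincreasing and an explicit convex transformation of it satisfies a majorization inequality. Every feasible schedule is induced by a unique symmetric profile of posterior-mean distributions. The feasible set stays the same if the agent chooses from a menu of lotteries over asymmetric profiles. Thus one public, symmetric information structure reproduces the search length and the payoff of every cost type under any such menu.

The first application concerns a platform that maximizes expected inspections without observing the cost. Proposition 1 solves its problem for binary priors. For priors and costs with continuous densities, the former positive, it gives a necessary and sufficient condition for full disclosure to be optimal. The platform may therefore choose the information that is best for the agent, whereas with a known cost it leaves her the minimum payoff.

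The second application concerns identification. Proposition 2 gives an exact test of whether search lengths observed at several costs can come from one information structure. Proposition 3 gives the exact range of payoffs compatible with the search length at a single cost.

Section 4 examines how far the argument reaches. Theorem 2 drops the common prior and shows that any collection of independent bounded boxes has a representative box. Proposition 4 shows that asymmetric information can be strictly better for a platform that values inspections of different boxes differently.

### 1.1 Related Literature

The closest work is Sato and Shirakawa (2026). They describe the entire vector of opening probabilities at given costs and allow some asymmetry in primitives. I describe the sum of these probabilities, under symmetric primitives, at all costs jointly. They show that the lowest payoff is compatible with every feasible behavior. Proposition 3 supplies the highest payoff compatible with each search length.

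Kolotilin, Mylovanov, Zapechelnyuk and Li (2017) prove that menus and public experiments are equivalent for a privately informed receiver with two actions and linear payoffs. In their model, every convex payoff function between the no-information and full-information payoffs is attainable. I borrow their idea of working with the receiver's payoff function. Here the receiver has a dynamic problem with $n$ sources of information, and convexity and the two bounds are no longer sufficient.

Dogan and Hu (2022) design information for random search and represent a signal by the benefit from one more draw, as I do in Lemma 2. Hwang and Hwang (2025) and Boleslavsky and Krasteva (2025) introduce heterogeneous search costs into competitive disclosure. They study symmetric equilibria under undirected search, so the comparison between asymmetric and symmetric profiles does not arise. Holding an unknown information structure fixed across environments follows Bergemann, Brooks and Morris (2022).

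The proof uses the effective-value formula of Kleinberg, Waggoner and Weyl (2016), Armstrong (2017), and Choi, Dai and Kim (2018). Lemma 3 applies the polymatroid argument familiar from Border (1991) and, for sequencing, Agnetis, Detti, Pranzo and Sodhi (2009). Designing a random order to handle unlike boxes is an idea that Peng and Tang (2022) use for prophet inequalities. To my knowledge, Theorem A.1 and the construction that proves it are new.

Section 2 sets up the model, Section 3 contains the characterization and its applications, Section 4 gives the extensions, and Section 5 concludes. Proofs are in Appendices A–C.

## 2 Model

Pandora is risk neutral and faces $n\ge2$ boxes. Their rewards are independent draws from a prior $F^0$ with mean $\mu$ and quantile function $Q$. The support has finite endpoints $\underline x<\overline x$. Write $\overline c=\mu-\underline x$.

Opening a box costs $c>0$ and produces a signal about its reward. The pairs of rewards and signals are independent across boxes. Pandora must eventually take one opened box.

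Only the posterior mean $y_i$ of box $i$ matters, so an information structure is a profile $F=(F_1,\dots,F_n)$ of distributions of posterior means. It is *feasible* if each $F_i$ is a mean-preserving contraction of $F^0$ (Blackwell, 1953). It is *symmetric* if all $F_i$ equal one distribution $G$.

If a strategy opens box $i$ with probability $v_i$, its *search length* is $\sum_i v_i$. A *search schedule* is a function $N:(0,\infty)\to[1,n]$. A profile *induces* $N$ if, at every cost $c$, some optimal strategy has length $N(c)$. A schedule is *feasible* if a feasible profile induces it.

A *menu* is any set of finitely supported lotteries over feasible profiles. Knowing $c$, Pandora picks a lottery, learns which profile is drawn, and searches. The menu induces $N$ if each type $c$ has an optimal pick and optimal strategies with expected length $N(c)$. A single profile is a special case of a menu.

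### 2.1 Pandora's Rule

The *reservation value* $z_i(c)$ solves $\mathbb E(y_i-z_i(c))^+=c$. Weitzman (1979) shows that it is optimal to open boxes in decreasing order of reservation values and to stop once the best observation exceeds all remaining reservation values. Ties may be broken arbitrarily. The effective-value formula states that Pandora's optimal payoff is
$$W_F(c)=\mathbb E\max_i\min\{y_i,z_i(c)\}.\tag{1}$$

Let $\underline z(c)=\mu-c$ and $\overline z(c)$ be the reservation values under no information and full information. They coincide for $c\ge\overline c$. Write $z_G$ for the reservation value under a distribution $G$. Because $z_G$ inverts $u\mapsto\mathbb E_G(y-u)^+$, the distribution $G$ is a mean-preserving contraction of $F^0$ exactly when it has mean $\mu$ and $z_G\le\overline z$.

## 3 Feasible Search Schedules

If Pandora continues with probability $p$ after each box, her search length is
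$$\Gamma(p)=1+p+\dots+p^{n-1}.$$
Define $\sigma:[1,n]\to[0,\infty]$ by
$$\sigma(\Gamma(p))=\frac{p}{1-p}.$$
Thus $\sigma(\nu)$ is the constant odds of continuing that would produce length $\nu$. Also let
$$m(p)=1-p^n-n(1-p)p^{n-1}.$$
This is the probability of at least two successes in $n$ independent trials that each fail with probability $p$. It decreases strictly from $1$ to $0$. Since $\Gamma'(p)=m(p)/(1-p)^2$,
$$\sigma'(\Gamma(p))=1/m(p).\tag{2}$$
Hence $\sigma$ is increasing and strictly convex, with $\sigma(1)=0$ and $\sigma'(1)=1$.

**Theorem 1.** *In the model of Section 2, the following are equivalent for a schedule $N$.*

*(i) Some menu induces $N$.*

*(ii) Some feasible symmetric profile $(G,\dots,G)$ induces $N$.*

*(iii) $N$ is nonincreasing and*
$$\int_c^\infty\sigma(N(t))\,dt\le\overline z(c)-\underline z(c)\qquad\text{for all }c>0.\tag{3}$$

*In particular, (iii) characterizes the feasible schedules, which form a convex set. The distribution $G$ in (ii) is unique and is determined by*
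$$z_G(c)=\mu-c+\int_c^\infty\sigma(N(t))\,dt.\tag{4}$$
*Under every menu that induces $N$, type $c$ obtains*
$$W(c)=\mu-c+\int_c^\infty(N(t)-1)\,dt.\tag{5}$$

Inequality (3) is a budget. Information that keeps a high-cost type searching raises the reservation value of every lower-cost type, and reservation values cannot exceed their full-information level. Monotonicity and (5) follow from a standard envelope argument. The substance of the theorem is that the budget also constrains asymmetric profiles and menus.

For a binary prior, the right side of (3) is $(\overline x-\mu)(1-c/\overline c)^+$. For a nonincreasing schedule the left side is convex in $c$, so (3) reduces to
$$N=1\text{ on }(\overline c,\infty),\qquad\int_0^{\overline c}\sigma(N(t))\,dt\le\overline x-\mu.\tag{6}$$
Spending this budget evenly on $(0,c]$, for $c<\overline c$, gives $p=1-c/(\overline x-\underline z(c))$. This is the maximal continuation probability in Sato and Shirakawa's Proposition 3.

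The distribution $G$ is generally not the average of the distributions it replaces. Let $n=3$ and let rewards be $0$ or $1$ with equal probability. Suppose one box reveals its reward and the others reveal nothing. Every type $c<1/2$ then has length $3/2$ and payoff $3/4-3c/2$. The equivalent $G$ puts mass $(\sqrt3-1)/2$ on $0$ and the rest on $1/(3-\sqrt3)$. Averaging the three distributions instead gives a payoff of only $17/24$ as $c\to0$.

Condition (3) is also stronger than requiring $W$ to lie between its no-information and full-information levels. With the same prior and $n=2$, take $N=2$ on $(0,1/4]$ and $N=1$ afterwards. The payoff (5) lies between those levels, but (3) fails.

The main difficulty in the proof is that the optimal order under an asymmetric profile can change repeatedly with $c$. Appendix A avoids tracking this order. It expresses the right side of (4) through Pandora's payoffs at higher costs, and bounds those payoffs from below using threshold strategies with carefully chosen random orders. The bounds add up to the expected best effective value conditional on at least two boxes exceeding a threshold. This expectation cannot exceed the highest reservation value.

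### 3.1 Information Design

Suppose that Pandora's cost is private and has CDF $K$ on $(0,\infty)$. A platform earns one unit per inspection and chooses a menu to maximize $\int N\,dK$, with ties resolved in its favor. By Theorem 1, it can restrict attention to one public symmetric profile, and its problem is a convex program in $N$.

**Proposition 1.**

*(i) Suppose $F^0$ has a continuous positive density on $[\underline x,\overline x]$, and $K$ has a density $k$ that is continuous on $[0,\overline c]$. Full disclosure is optimal among all menus if and only if*
$$k(c)\,m\big(F^0(\overline z(c))\big)$$
*is nondecreasing on $(0,\overline c)$.*

*(ii) Suppose the prior is binary, $K(\overline c)>0$, and $K(c)/c$ is bounded. Let $\overline k$ be the left derivative of the least concave majorant of $K$ on $[0,\overline c]$. An optimal schedule is $N^*=1$ above $\overline c$ and $N^*=\Gamma(p^*)$ on $(0,\overline c]$, where*
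$$m(p^*(c))=\min\{1,\eta/\overline k(c)\}$$
*and $\eta>0$ makes the inequality in (6) bind. Here $\eta/0=\infty$.*

The second factor in (i) is increasing. Full disclosure is therefore optimal whenever $k$ is nondecreasing on $(0,\overline c)$, and also when $k$ falls slowly enough. For two boxes with uniform rewards on $[0,1]$, the condition is that $ck(c)$ be nondecreasing on $(0,1/2)$.

If $K$ is concentrated at one cost below $\overline c$, part (ii) returns Sato and Shirakawa's design. Their welfare conclusion depends on that concentration. By (5), a type earns strictly more than $\underline z(c)$ whenever some higher-cost type opens a second box with positive probability.

### 3.2 Identification Problems

Suppose an analyst observes lengths $N_1,\dots,N_J\in[1,n]$ at costs $c_1<\dots<c_J$. Set $c_0=0$.

**Proposition 2.** *One feasible profile generates all the observations if and only if $N_1\ge\dots\ge N_J$ and*
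$$\sum_j\sigma(N_j)\big(c_j-\max\{c,c_{j-1}\}\big)^+\le\overline z(c)-\underline z(c)\qquad\text{for all }c>0.$$
*For a binary prior, the displayed condition is equivalent to $N_j=1$ whenever $c_j>\overline c$, together with $\sum_j(c_j-c_{j-1})\sigma(N_j)\le\overline x-\mu$.*

For example, let $n=2$ and let rewards be $0$ or $1$ with equal probability. Length $9/5$ is feasible at cost $0.1$, and length $5/3$ is feasible at cost $0.2$. The two observations are correctly ordered. Yet no information structure generates both, since they require a budget of $0.6$ and only $0.5$ is available.

A complete schedule identifies welfare through (5). A single observation gives an interval. Fix $c$ and define, for $p\in[0,1)$,
$$\zeta(p)=\frac{\int_p^1Q(t)\,dt-c}{1-p},\qquad q(p)=\min\{t\in[0,p]:\zeta(t)\ge\zeta(p)\}.$$

**Proposition 3.** *Some feasible profile gives type $c$ length $\Gamma(p)$ and payoff $W$ if and only if $\zeta(p)\ge\mu-c$ and*
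$$\mu-c\le W\le\int_0^{q(p)}Q(t)\,nt^{n-1}dt+\big(1-q(p)^n\big)\zeta(p).$$

The upper bound is attained by revealing rewards below quantile $q(p)$, pooling those between quantiles $q(p)$ and $p$, and separately pooling those above $p$. The interval collapses to $\{\mu-c\}$ at both the shortest and the longest feasible length. Proposition 3 also describes every combination of revenue and consumer welfare available to a platform that knows $c$.

## 4 Extensions

### 4.1 Arbitrary Boxes

The main inequality in the proof uses neither a common prior nor a common mean. It gives the following statement about Weitzman's original model, still with no outside option.

**Theorem 2.** *Let $F=(F_1,\dots,F_n)$ be any distributions with bounded supports, and let the boxes be independent with a common search cost. There is a unique distribution $G$ with bounded support such that*
$$W_{(G,\dots,G)}(c)=W_F(c)\qquad\text{for all }c>0.$$
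*The profile $(G,\dots,G)$ induces every schedule that $F$ induces. The mean of $G$ is the highest mean among the $F_i$, and $z_G(c)\le\max_i z_i(c)$ for all $c>0$.*

With identical boxes, a uniformly random order is optimal. Expected lengths and payoffs, even if known at all costs, therefore cannot distinguish directed search among unlike boxes from random search among identical ones. The last inequality in the theorem is what keeps $G$ feasible when the boxes share a prior.

### 4.2 Weighted Search Lengths

The equivalence concerns the sum of the opening probabilities. It does not extend to weighted sums.

**Proposition 4.** *There are a number of boxes, a common binary prior, a two-point cost distribution, and positive weights $r$ such that some feasible asymmetric profile yields a strictly higher expected value of $r\cdot v$ than every feasible symmetric profile, with ties resolved in the platform's favor.*

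With a known cost, Sato and Shirakawa's symmetric design is optimal for every $r$ in this environment. With equal weights, Theorem 1 shows that symmetry is without loss for every cost distribution. A gain from asymmetry thus requires both private costs and unequal weights.

## 5 Conclusion

For ex-ante identical boxes, monotonicity and one majorization constraint describe how search length can vary with the search cost under a fixed information structure. Neither asymmetric disclosure nor screening enlarges this set. The characterization makes it possible to design information for agents with private costs and to bound their welfare from search data. I do not characterize the full vector of opening probabilities across costs, or the feasible schedules under unequal priors. Proposition 4 shows that the first of these problems requires asymmetric profiles.

## Appendix A: Proof of Theorem 1

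For a payoff function $W$, define
$$L(W,c,\nu)=\sup_{t\ge0}\{W(c)-W(c+t)-\nu t\},$$
$$Z(W,c)=W(c)+\int_1^nL(W,c,\nu)\,\sigma''(\nu)\,d\nu.$$
The following result is the main step. Its proof is in Subsection A.1.

**Theorem A.1.** *For every profile $F$ with bounded supports and every $c>0$, we have $Z(W_F,c)\le\max_iz_i(c)$.*

The first lemma relates $Z$ to the schedule.

**Lemma 1.** *Let $N$ be induced, with payoff function $W$, by a menu or by an arbitrary profile with bounded supports. In the latter case let $\mu$ denote the highest mean. Then $N$ is nonincreasing and eventually equals $1$, equation (5) holds, and*
$$Z(W,c)=\mu-c+\int_c^\infty\sigma(N(t))\,dt.$$

*Proof.* Type $c'$ can imitate type $c$, so $W(c')\ge W(c)-(c'-c)N(c)$. Hence $W$ is convex and $-N(c)$ is a subgradient at $c$. It follows that $N$ is nonincreasing and $W(c)-W(c')=\int_c^{c'}N$. When $c$ exceeds the range of possible rewards, a second inspection is strictly suboptimal, so $N(c)=1$ and $W(c)=\mu-c$. This proves (5).

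Monotonicity gives $L(W,c,\nu)=\int_c^\infty(N(t)-\nu)^+dt$. By Taylor's formula,
$$\int_1^n(N-\nu)^+\sigma''(\nu)\,d\nu=\sigma(N)-(N-1).$$
Tonelli's theorem and (5) give the last claim. ∎

The second lemma describes symmetric profiles.

**Lemma 2.** *(a) If $G$ has bounded support and mean $\mu$, the following are equivalent:*

1. *$(G,\dots,G)$ induces $N$.*
2. *For each $c$, $N(c)=\Gamma(p)$ for some $p\in[G(z_G(c)-),G(z_G(c))]$.*
3. *$N$ is nonincreasing and (4) holds.*

*(b) If $N$ is nonincreasing, eventually equals $1$, and has $\int_0^\infty\sigma(N)<\infty$, then exactly one $G$ with bounded support satisfies (4). Its mean is $\mu$.*

*Proof.* (a) The function $\phi(u)=\mathbb E_G(y-u)^+$ is convex, with one-sided derivatives $G(u-)-1$ and $G(u)-1$. Its inverse $z_G$ is therefore convex, and its subgradients at $c$ are the numbers
$$-\frac1{1-p}=-1-\sigma(\Gamma(p))$$
with $p$ in the interval of statement 2. Since $z_G(c)=\mu-c$ for large $c$, statements 2 and 3 are equivalent.

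For any such $p$, Pandora can optimally continue with probability $p$ after each box, by randomizing when the observation equals $z_G(c)$. So 2 implies 1. By Lemma 1, all schedules induced by one profile are nonincreasing and agree almost everywhere. Some of them satisfy 3, so all do.

(b) The right side of (4) is continuous and convex on $[0,\infty)$, has slopes at most $-1$, and eventually equals $\mu-c$. Let $\phi$ be its inverse, extended by zero to the right. Then $\phi$ is convex, has slopes in $[-1,0]$, and equals $\mu-u$ for low $u$. Thus $G=1+\phi'_+$ is a CDF with bounded support and mean $\mu$, and $\mathbb E_G(y-u)^+=\phi(u)$. Uniqueness holds because $z_G$ determines $\phi$. ∎

*Proof of Theorem 1.* Suppose (i). Fix $c$ and let $\alpha$ be the lottery that type $c$ picks. Then
$$W(c)=\mathbb E_\alpha W_F(c),\qquad W(c+t)\ge\mathbb E_\alpha W_F(c+t)\quad\text{for all }t\ge0.$$
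Consequently $L(W,c,\nu)\le\mathbb E_\alpha L(W_F,c,\nu)$ for every $\nu$. Theorem A.1 and feasibility give
$$Z(W,c)\le\mathbb E_\alpha Z(W_F,c)\le\overline z(c).$$
By Lemma 1, (iii) follows.

Suppose (iii). The right side of (3) is bounded and vanishes for $c\ge\overline c$, so Lemma 2(b) applies. The resulting $G$ has mean $\mu$ and satisfies $z_G\le\overline z$, so it is feasible. It induces $N$ by Lemma 2(a). This proves (ii), which trivially implies (i).

Uniqueness follows from Lemma 2, equation (5) from Lemma 1, and convexity of the feasible set from convexity of $\sigma$. ∎

### A.1 Proof of Theorem A.1

Let $w_i=\min\{y_i,z_i(c)\}$ and $b=\max_iz_i(c)$. Choose $a<b$ so that all $w_i$ lie in $[a,b]$. Let $U(t)$ be Pandora's value at cost $t\ge0$ when the boxes contain $w_1,\dots,w_n$.

By (1), $U(0)=\mathbb E\max_iw_i=W_F(c)$. For $u\le z_i(c)$ we have $\mathbb E(w_i-u)^+=\mathbb E(y_i-u)^+-c$. The reservation value of $w_i$ at cost $t>0$ is therefore $z_i(c+t)$, and (1) gives $U(t)=W_F(c+t)$. So it suffices to prove that, for any independent $w_i\in[a,b]$,
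$$\int_1^nL(\nu)\sigma''(\nu)\,d\nu\le b-U(0),\qquad L(\nu)=\sup_{t\ge0}\{U(0)-U(t)-\nu t\}.\tag{7}$$

In proving (7), we may assume that each $w_i$ has a continuous positive density on $[a,b]$. Indeed, any distribution on $[a,b]$ is a weak limit of such distributions. Along the approximation, reservation values at each $t>0$ converge, so by (1) the values $U^k(t)$ converge to $U(t)$. This also holds at $t=0$. Hence $L\le\liminf_kL^k$, and Fatou's lemma applies because $L^k\ge0$.

Fix a threshold $u\in[a,b)$ and call box $i$ *high* if $w_i>u$. Define the following functions of $u$:
$$f_i=\Pr(w_i\le u),\qquad M=\prod_if_i,\qquad M_i=\prod_{j\ne i}f_j,$$
$$P=1-M-\sum_i(1-f_i)M_i.$$
Here $P>0$ is the probability that at least two boxes are high. Set
$$\lambda=\frac1P,\qquad Y_i=\frac{M_i}P,\qquad Y=\sum_iY_i,$$
$$\Phi=\mathbb E\big[\max_iw_i\mid\text{at least two boxes are high}\big].$$
At $u=a$ we have $\lambda=1$, $Y=0$, and $\Phi=U(0)$.

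For $u\in(a,b)$, write $o_i=(1-f_i)/f_i$. For a set $T$ of boxes, write $o(T)=\sum_{i\in T}o_i$ and $f(T)=\prod_{i\in T}f_i$. The next lemma supplies the random orders.

**Lemma 3.** *Let $u\in(a,b)$ and let $S$ be a nonempty set of boxes. There is a random order of $S$, independent of the rewards, such that a search that stops at the first high box opens each $i\in S$ with probability*
$$\frac{1-f(S)}{f_i\,o(S)}.$$

*Proof.* Equivalently, $i$ should be the first high box with probability $d_i^*=(1-f(S))o_i/o(S)$.

The ratio $(1-f(T))/o(T)$ weakly decreases as a nonempty set $T$ grows. To see this, add a box $j$. The increments of the numerator and denominator have ratio $f(T)f_j\le f(T)$. Moreover $f(T)o(T)\le1-f(T)$, because the left side is the probability that exactly one box in $T$ is high. It follows that
$$\sum_{i\in T}d_i^*\le1-f(T)\quad\text{for all }T\subseteq S,\text{ with equality at }T=S.$$

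Take any weights $r\in\mathbb R^S$, order the boxes by decreasing weight, and let $d_i$ be the probability that $i$ is the first high box in that order. For every initial segment $T$ we have $\sum_{i\in T}d_i=1-f(T)$. Summation by parts gives $r\cdot d\ge r\cdot d^*$. By the separating hyperplane theorem, $d^*$ is a convex combination of the vectors generated by deterministic orders. ∎

A suitable mixture of these orders gives a lower bound on $U(t)$.

**Lemma 4.** *For every $u\in(a,b)$ and $t\ge0$, we have $\lambda'(u)>0$ and*
$$\lambda'(u)\,[U(0)-U(t)]\le\Phi'(u)+t\,Y'(u).$$

*Proof.* Let $A=\mathbb E(\max_iw_i-u)^+$ and $\phi_i=\mathbb E(w_i-u)^+$. A *threshold strategy* draws an order independently of the rewards, stops at the first high box, and takes the best box if none is high. Its reward is
$$\min\{\max_iw_i,u\}+\sum_i\mathbf 1\{i\text{ is opened}\}(w_i-u)^+.$$
Whether $i$ is opened is independent of $w_i$. If the strategy has opening probabilities $v$, then
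$$U(0)-U(t)\le A-\sum_iv_i\phi_i+t\sum_iv_i.\tag{8}$$

I claim that $v_i=Y_i'/\lambda'$ are the opening probabilities of a threshold strategy. Regard $\lambda$ and $Y_i$ as functions of $(f_1,\dots,f_n)$. Fix $j$, let $S$ be the set of all other boxes, and let $e_j=M_j\,o(S)>0$ be the probability that exactly one of them is high. Then $P=1-M_j-f_je_j$, where $M_j$ and $e_j$ do not depend on $f_j$. For $i\ne j$ we have $M_i=f_jM_j/f_i$. Differentiating in $f_j$ gives
$$\partial_j\lambda=\frac{e_j}{P^2}>0,\qquad
\frac{\partial_jY_j}{\partial_j\lambda}=M_j,\qquad
\frac{\partial_jY_i}{\partial_j\lambda}=\frac{1-M_j}{f_i\,o(S)}\quad(i\ne j).$$
These ratios are the opening probabilities when $S$ is searched as in Lemma 3 and $j$ is placed last. Now choose $j$ with probability $f_j'\,\partial_j\lambda/\lambda'$. By the chain rule these probabilities sum to one, and box $i$ is opened with probability $Y_i'/\lambda'$. This proves the claim.

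The event that only box $i$ is high contributes $M_i\phi_i$ to $A$. Therefore
$$\Phi=u+\lambda A-\sum_iY_i\phi_i.$$
Using $A'=-(1-M)$ and $\phi_i'=-(1-f_i)$, we obtain
$$\Phi'=1-\lambda P+\lambda'A-\sum_iY_i'\phi_i=\lambda'A-\sum_iY_i'\phi_i.$$
Multiplying (8) by $\lambda'$ completes the proof. ∎

As $u$ rises from $a$ to $b$, the probability $P$ falls continuously and strictly from $1$ to $0$. Define $p(u)$ by $m(p(u))=P(u)$, and let $\nu(u)=\Gamma(p(u))$. Then $\nu$ is an increasing homeomorphism from $[a,b)$ to $[1,n)$. By (2), $\lambda(u)=\sigma'(\nu(u))$, so this map carries the measure $\lambda'(u)\,du$ to $\sigma''(\nu)\,d\nu$.

The strategies in Lemma 4 have length $Y'/\lambda'$. The last lemma shows that, cumulatively, this length does not exceed $\nu$.

**Lemma 5.** *For every $u\in[a,b)$,*
$$D(u):=Y(u)-\int_a^u\nu(s)\lambda'(s)\,ds\le0.$$

*Proof.* Write $p=p(u)$ and $\nu=\nu(u)$. The integral equals
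$$\int_1^\nu x\,\sigma''(x)\,dx=\nu\sigma'(\nu)-\sigma(\nu)-1=\frac{\Gamma(p)}{m(p)}-\frac1{1-p}=\frac{np^{n-1}}{P}.$$
It remains to show that $\sum_iM_i\le np^{n-1}$. The definitions of $P$ and $p$ give
$$\sum_iM_i=(n-1)M+1-P,\qquad np^{n-1}=(n-1)p^n+1-P.$$
So it suffices to show that $M\le p^n$.

Let $g=M^{1/n}$. The inequality of arithmetic and geometric means gives $\sum_iM_i\ge ng^{n-1}$. Hence
$$1-m(p)=\sum_iM_i-(n-1)M\ge ng^{n-1}-(n-1)g^n=1-m(g).$$
Since $m$ is strictly decreasing, $g\le p$. ∎

*Proof of Theorem A.1.* The function $U$ is continuous and has slope $-1$ beyond $b-a$. Hence the supremum defining $L(\nu(u))$ is attained at some $t(u)\in[0,b-a]$. Adding the optimality inequalities at two thresholds shows that $t(u)$ is nonincreasing, because $\nu(u)$ is strictly increasing. Lemma 4 with $t=t(u)$ gives
$$L(\nu(u))\,\lambda'(u)\le\Phi'(u)+t(u)D'(u).$$

Integrate over $[a,\beta]$ for $\beta<b$. For each $s\ge0$, the set $\{u\in[a,\beta]:t(u)>s\}$ is an initial interval. Let $u_s$ be its right endpoint, or $a$ if it is empty. Since $D(a)=0$, Lemma 5 implies
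$$\int_a^\beta t(u)D'(u)\,du=\int_0^\infty D(u_s)\,ds\le0.$$
Consequently
$$\int_1^{\nu(\beta)}L(x)\sigma''(x)\,dx\le\Phi(\beta)-\Phi(a)\le b-U(0).$$
Letting $\beta\uparrow b$ proves (7). ∎

## Appendix B: Proofs of Propositions 1, 2, and 3

*Proof of Proposition 1.* (i) Let $p^0(c)=F^0(\overline z(c))$, $N^0=\Gamma(p^0)$, and $h=k\,m(p^0)$. By Lemma 2, $N^0$ is the full-disclosure schedule and satisfies (3) with equality. For any feasible $N$, convexity of $\sigma$ and (2) imply
$$\int_0^{\overline c}k\,(N-N^0)\le\int_0^{\overline c}h\,\big(\sigma(N)-\sigma(N^0)\big).$$
By (3), the integral of $\sigma(N)-\sigma(N^0)$ over every interval $(c,\overline c)$ is nonpositive. If the nonnegative function $h$ is nondecreasing, it is almost everywhere a nonnegative mixture of indicators of such intervals. The right side is then nonpositive, and full disclosure is optimal.

Suppose instead that the continuous function $h$ is not nondecreasing. Then some smooth $\varepsilon\ge0$ with compact support in $(0,\overline c)$ satisfies $\int h\varepsilon'>0$. Define $N^\delta$ by
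$$\sigma(N^\delta)=\sigma(N^0)+\delta\varepsilon'.$$
On $(0,\overline c)$, the function $\sigma(N^0)$ is positive and has a continuous, strictly negative derivative. So $N^\delta$ is well defined and nonincreasing for small $\delta>0$. The perturbation lowers the left side of (3) by $\delta\varepsilon(c)$, so $N^\delta$ is feasible. The derivative of the objective at $\delta=0$ is $\int h\varepsilon'>0$. Full disclosure is therefore not optimal.

(ii) Let $\overline K$ be the concave majorant. The assumptions imply that $\overline K(0)=0$ and that $\overline k$ is bounded, nonnegative, nonincreasing, and positive near zero. Thus $\int_0^{\overline c}\sigma(N^*)$ is continuous in $\eta>0$, vanishes for large $\eta$, and diverges as $\eta\downarrow0$. A suitable $\eta$ exists, and $N^*$ is feasible by (6).

By (2), $N^*(c)$ maximizes $\overline k(c)\nu-\eta\sigma(\nu)$ over $\nu\in[1,n]$. For any feasible $N$,
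$$\int(N-1)\,dK\le\int_0^{\overline c}(N-1)\overline k\le\int_0^{\overline c}(N^*-1)\overline k=\int(N^*-1)\,dK.$$
The middle inequality uses this pointwise maximization and the binding budget. The outer steps are Myerson's (1981) ironing argument. The first holds because the upper level sets of $N$ are initial intervals and $K\le\overline K$. For the last, each nonempty set $\{N^*\ge\nu\}$ with $\nu>1$ has the form $\{\overline k\ge\kappa\}=(0,c_\kappa]$. Here $c_\kappa$ is the largest maximizer of $\overline K(c)-\kappa c$. Since $K$ is upper semicontinuous, $K(c_\kappa)=\overline K(c_\kappa)$. ∎

*Proof of Proposition 2.* Monotonicity is necessary by Theorem 1. Given monotone data, the smallest nonincreasing schedule through them equals $N_j$ on $(c_{j-1},c_j]$ and $1$ above $c_J$. Because $\sigma$ is increasing, some nonincreasing schedule through the data satisfies (3) exactly when this one does. The binary case follows from (6). ∎

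*Proof of Proposition 3.* In terms of its quantile function $Q_G$, a distribution $G$ is feasible exactly when $\int_t^1Q_G\le\int_t^1Q$ for all $t$, with equality at $t=0$.

*Necessity.* By Theorem 1, the profile may be taken to be symmetric. Let $z=z_G(c)$. Lemma 2 gives $G(z-)\le p\le G(z)$, so $c=\int_p^1(Q_G-z)$. Feasibility then implies
$$\mu-c\le z\le\zeta(p).$$
Write $q=q(p)$. Since $\zeta$ is continuous and $\zeta(0)=\mu-c$, we have $\zeta(q)=\zeta(p)$.

Let $\omega=\min\{Q_G,z\}$. Let $\omega^*$ equal $Q$ on $(0,q)$ and $\zeta(p)$ on $[q,1)$. Both functions integrate to $\mu-c$. For $t\le q$, we have $\omega=Q_G$ on $(0,t)$, so $\int_0^t\omega\ge\int_0^t\omega^*$. For $t\ge q$, the same inequality follows from $\int_t^1\omega\le(1-t)\zeta(p)$. Because $nt^{n-1}$ is increasing, (1) and integration by parts give
$$W=\int_0^1\omega(t)\,nt^{n-1}dt\le\int_0^1\omega^*(t)\,nt^{n-1}dt.$$
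This is the upper bound. The lower bound holds because Pandora can open one box and take it.

*Sufficiency.* Suppose $\zeta(p)\ge\mu-c$, so that again $\zeta(q)=\zeta(p)$. The concave function $t\mapsto\int_t^1(Q-\zeta(p))$ is below $c$ on $[0,q)$ and equals $c$ at $q$ and at $p$. Thus $Q\le\zeta(p)$ on $(0,q)$, and $\int_q^pQ=(p-q)\zeta(p)$.

For every box, reveal the quantiles below $q$, pool $[q,p]$, and pool $(p,1]$. The top pool has mean $\zeta(p)+c/(1-p)$. The reservation value is therefore $\zeta(p)$, and the probability of an observation at or below it is $p$. This profile attains the upper bound with length $\Gamma(p)$.

Next consider the distribution with mass $p$ at $\mu-c$ and mass $1-p$ at $\mu-c+c/(1-p)$. Its mean is $\mu$. Its integrated quantile function is linear on each side of $p$, so feasibility needs checking only at $p$, where it reads $\mu-c\le\zeta(p)$. The corresponding symmetric profile has reservation value $\mu-c$, payoff $\mu-c$, and an optimal strategy of length $\Gamma(p)$.

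Lotteries between these two profiles give all intermediate payoffs. Theorem 1 replaces each lottery by a single profile. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 4

*Proof of Theorem 2.* Let $\mu$ be the highest mean and let $N$ be any schedule induced by $F$. Lemma 1 and Theorem A.1 give
$$\mu-c+\int_c^\infty\sigma(N)\le\max_iz_i(c).$$
The right side stays bounded as $c\downarrow0$. Lemma 2 therefore provides a distribution $G$ with mean $\mu$ that induces $N$ and whose reservation value is the left side. By (5), the two profiles have the same payoff function.

The payoff function determines the mean and, almost everywhere, the schedule. By (4) it determines $G$. Hence $G$ is unique and does not depend on the choice of $N$. ∎

*Proof of Proposition 4.* Let $n=200$ and $\delta=1/100$, and let rewards be $0$ or $1$ with equal probability. The cost is $1/2$ with probability $8/9$ and $\delta$ with probability $1/9$. Set $r_1=r_2=1$ and $r_i=4\delta$ for $i\ge3$. Let $R$ denote the expected value of $r\cdot v$.

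Take a feasible symmetric profile. Let $p_H=G(z_G(1/2))$ and $p_L=G(z_G(\delta))$, with odds $s_H=p_H/(1-p_H)$ and $s_L=p_L/(1-p_L)$. Lemma 2 and Proposition 2 give
$$s_H\le s_L,\qquad(1/2-\delta)s_H+\delta s_L\le1/2.$$
In particular, $s_H\le1$.

Pandora stops after any observation strictly above the common reservation value. A type with parameters $(p,s)$ therefore opens a $j$-th box with probability at most $p^{j-1}$, and so has $r\cdot v\le1+p+4\delta s$. Using $p_L\le1$ and $p_H=s_H/(1+s_H)\le(1+s_H)/4$, we obtain
$$9(R-1)\le2(1+s_H)+32\delta s_H+1+4\delta s_L\le5+36\delta s_H\le5.36.$$

Now let box 1 reveal its reward. Let every other box have posterior mean $1/2-\delta$ with probability $p=1/(1+2\delta)$ and posterior mean $1$ otherwise. This profile is feasible.

At cost $1/2$, all reservation values are zero. It is optimal to open box 1 and, if its reward is zero, to open box 2 and stop. This gives $r\cdot v=3/2$.

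At cost $\delta$, box 1 has reservation value $1-2\delta$ and the others have $1/2-\delta$. It is optimal to search in index order until a $1$ appears. This gives
$$r\cdot v=1+\tfrac12\big[1+4\delta(p+\dots+p^{n-2})\big]=\tfrac52-p^{n-2}.$$
Hence $9(R-1)=5.5-1.02^{-198}>5.4$, which exceeds the bound for symmetric profiles. ∎
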